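# A Short Proof of the Convergence Rates for Entropy Estimation in Turing's Perspective\*

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2012) obtained variance bounds and mean squared error rates for an estimator of Shannon's entropy based on an *iid* sample of size $n$ from a countable alphabet. These results are derived here from the change in the estimator caused by one observation, which an urn argument gives exactly. No theory of U-statistics is used, and no covariance is computed. Zhang's general variance bound follows for every distribution, with the constant 5 reduced to 1. Consequently the variance is $O(\ln(n)/n)$ whenever the entropy is finite. If the expected probability of the unobserved letters is $O(n^{-\delta})$ for some $\delta>0$, the mean squared error is $O(n^{-1}+n^{-2\delta})$. This one statement contains all cases of Zhang's rate theorem.

\* *AMS Subject Classifications.* Primary 62G05; secondary 62G20. *Keywords and phrases.* Entropy estimation, Turing's formula, Efron–Stein inequality, mean squared error.

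## 1 Introduction and Summary

Let $X_1,\dots,X_n$, $n\ge 2$, be an *iid* sample from a distribution $\{p_k\}$ on a countable alphabet. Write $y_k$ for the count of letter $k$, and put $\hat p_k=y_k/n$. The expected total probability of the letters missing from a sample of size $v$ is

$$\zeta_v=\sum_k p_k(1-p_k)^v,\qquad \zeta_0=1.$$

Expanding the logarithm and summing nonnegative terms expresses the entropy as

$$H=-\sum_k p_k\ln(p_k)=\sum_{v=1}^\infty\frac{\zeta_v}{v}. \tag{1}$$

Zhang (2012), who writes $\zeta_{1,v}$ for $\zeta_v$, estimates this series term by term:

$$\hat H_z=\sum_{v=1}^{n-1}\frac{Z_v}{v},\qquad Z_v=\frac{n^{1+v}(n-1-v)!}{n!}\sum_k\hat p_k\prod_{j=0}^{v-1}\Big(1-\hat p_k-\frac jn\Big). \tag{2}$$

The main theorem of that paper, its Theorem 2, bounds the mean squared error of $\hat H_z$ in three classes of distributions defined by the decay of $\zeta_v$. The rate is $O(1/n)$ in the first two classes and $O(n^{-2\delta})$ in the third, where $\delta\in(0,1/2)$ is a parameter of the class.

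The difficulty lies in the variance. Zhang uses the representation of $Z_v$, due to Zhang & Zhou (2010), as a U-statistic whose kernel is Turing's formula. The proof then applies two results of Hoeffding (1948), expands the second moment of the kernel over pairs of letters, and controls the resulting terms through a second family of diversity indices. The three classes are treated separately.

Two later papers are closely related. Schürmann (2015) showed that $\hat H_z$ coincides with an earlier estimator built from harmonic numbers. Mesner (2025) analyzed the harmonic form when $p_k=O(k^{-\lambda})$, $\lambda>1$, and found the leading term of the variance together with a remainder estimate. That analysis evaluates joint moments of transformed multinomial counts and involves dilogarithms.

The inequality of Efron & Stein (1981) offers another route. It was applied to the plug-in estimator by Antos & Kontoyiannis (2001) and by Jiao, Venkat, Han & Weissman (2017). Mesner also notes that it yields a $1/n$ rate, referring to Proposition D.2 of that paper, which is invoked there for the plug-in estimator when $p_k=O(k^{-2})$.

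The proof below takes this route. The inequality is standard, the identity (7) is equivalent to Schürmann's, and the form of the variance bound is Zhang's. The contribution is an observation that joins them: one sample point changes $n\hat H_z$ by at most a weighted sum of urn probabilities whose means are exactly the $\zeta_v$. Since a probability dominates its square, only first moments have to be calculated.

Section 2 contains the entire proof, including that of the Efron–Stein inequality. Section 3 gives further consequences on which the proof does not depend.

## 2 Main Results

Everything rests on the following lemma. Lemma 2 of Zhang (2012) is the inequality in (3) with $5/n$ in place of $1/n$.

**Lemma 1** *For every distribution $\{p_k\}$ and every $n\ge2$,*

$$E(\hat H_z)=\sum_{v=1}^{n-1}\frac{\zeta_v}{v}\qquad\text{and}\qquad Var(\hat H_z)\le\frac1n\left(\sum_{v=1}^{n-1}\frac{\zeta_{v-1}^{1/2}}{v}\right)^2. \tag{3}$$

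**Corollary 1** *For every distribution, $Var(\hat H_z)\le[1+\ln(n-1)]^2/n$. If $H<\infty$, then also*

$$Var(\hat H_z)\le(1+H)\,\frac{1+\ln(n-1)}{n}.$$

*Proof of Corollary 1.* By the Cauchy–Schwarz inequality, the square in (3) is at most $\big(\sum_{v<n}1/v\big)\big(\sum_{v<n}\zeta_{v-1}/v\big)$. Each factor is at most $1+\ln(n-1)$. By (1), the second is also at most $1+\sum_{v\ge2}\zeta_{v-1}/(v-1)=1+H$. □

The proof of Lemma 1 uses the Efron–Stein inequality in the form below. The usual martingale argument is included for completeness; see Boucheron, Lugosi & Massart (2013, Theorem 3.1).

**Lemma 2** *If $F$ is a symmetric function of $X_1,\dots,X_n$ and $S$ is a function of $X_1,\dots,X_{n-1}$, both square integrable, then $Var(F)\le nE(F-S)^2$.*

*Proof.* Let $E_i$ denote integration over $X_i$ alone. By independence, $F-E(F)$ is the sum of the orthogonal martingale differences $E(F-E_iF\mid X_1,\dots,X_i)$, $1\le i\le n$. Jensen's inequality and symmetry give $Var(F)\le nE(F-E_nF)^2$. Among functions of $X_1,\dots,X_{n-1}$, the one closest to $F$ in mean square is $E_nF$. □

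*Proof of Lemma 1.* Put $m=n-1$. Draw without replacement from an urn of $m$ balls, $r$ of which are marked. For $0\le r,v\le m$, the probability that the first $v$ draws are all unmarked is

$$q_v(r)=\binom{m-r}{v}\Big/\binom mv=\prod_{j=0}^{v-1}\frac{m-r-j}{m-j}.$$

Cancelling the powers of $n$ in (2) gives $nZ_v=\sum_{k:\,y_k\ge1}y_k\,q_v(y_k-1)$, so that

$$n\hat H_z=\sum_{k:\,y_k\ge1}y_kL(y_k-1),\qquad\text{where}\quad L(r)=\sum_{v=1}^m\frac{q_v(r)}{v}. \tag{4}$$

Now take $X_1,\dots,X_m$ as the balls, mark those equal to $X_n$, and let $N$ be the number marked. Any $v$ of these observations all differ from $X_n$ with probability $\zeta_v$. Hence

$$E[q_v(N)]=\zeta_v. \tag{5}$$

In (4), each of the $n$ observations contributes one term distributed as $L(N)$. Thus $E(\hat H_z)=E[L(N)]$, and (5) gives the first part of (3).

For the variance, let $S$ be the sum over $k$ in (4) formed from the counts of $X_1,\dots,X_m$, with the same function $L$. Including $X_n$ raises a single count from $N$ to $N+1$. Therefore

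$$n\hat H_z-S=L(N)-N[L(N-1)-L(N)], \tag{6}$$

where the last term is absent if $N=0$. For $1\le r\le m$, Pascal's rule gives

$$r[L(r-1)-L(r)]=\sum_{v=1}^m\frac1v\cdot\frac{r\binom{m-r}{v-1}}{\binom mv}=1. \tag{7}$$

Indeed, the second factor of the $v$th term is the probability that exactly one of the first $v$ draws is marked, and $1/v$ is the conditional probability that it is the last of them. The $v$th term is thus the probability that the first marked ball appears at draw $v$, and these probabilities sum to 1. So (6) becomes

$$n\hat H_z-S=L(N)-1_{[N\ge1]}. \tag{8}$$

Since $q_v\le q_{v-1}$ and $q_0=1$, both $L(N)$ and $1_{[N\ge1]}$ lie between $0$ and $\sum_{v=1}^m q_{v-1}(N)/v$. Write $\|Y\|=(EY^2)^{1/2}$. Lemma 2 with $F=n\hat H_z$, the triangle inequality, and (5) together with $q_{v-1}^2\le q_{v-1}$ now give

$$\sqrt{n\,Var(\hat H_z)}\le\|n\hat H_z-S\|\le\sum_{v=1}^m\frac{\|q_{v-1}(N)\|}{v}\le\sum_{v=1}^m\frac{\zeta_{v-1}^{1/2}}{v}.\qquad\square$$

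When $H<\infty$, (1) and (3) show that

$$E(\hat H_z-H)^2=Var(\hat H_z)+B_n^2,\qquad B_n=H-E(\hat H_z)=\sum_{v=n}^\infty\frac{\zeta_v}{v}. \tag{9}$$

**Theorem 1** *If $H<\infty$, then $E(\hat H_z-H)^2\to0$. In particular, $\hat H_z$ is consistent.*

*Proof.* The variance tends to zero by Corollary 1, and $B_n$ is the tail of a convergent series. □

Zhang's classes $P_1$, $P_2$ and $P_3$ consist of the distributions satisfying the following conditions, respectively. In the last two, $a_n$ is some strictly increasing divergent sequence for which $a_n\zeta_n$ has a finite positive limit.

**Condition 1** *The sequence $n\zeta_n$ has a finite limit.*

**Condition 2** *$a_n=o(n)$, and $n^{1/2}/a_n$ has a finite limit.*

**Condition 3** *$a_n=o(n^{1/2})$, and $n^\delta/a_n$ has a finite limit for some $\delta\in(0,1/2)$.*

**Theorem 2** *Suppose that, for some $A>0$ and $\delta>0$, $\zeta_v\le A(v+1)^{-\delta}$ for all $v\ge0$. Then $H<\infty$ and, for every $n\ge2$,*

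$$E(\hat H_z-H)^2\le\frac{A(1+2/\delta)^2}{n}+\frac{A^2(1+1/\delta)^2}{n^{2\delta}}. \tag{10}$$

*In particular,*

1. *$E(\hat H_z-H)^2=O(n^{-1})$ for each distribution in $P_1\cup P_2$; and*
2. *$E(\hat H_z-H)^2=O(n^{-2\delta})$ for each distribution in $P_3$, with $\delta$ as in Condition 3.*

*Proof.* The series (1) converges by hypothesis. Comparison with integrals gives

$$\sum_{v=1}^{n-1}\frac{\zeta_{v-1}^{1/2}}{v}\le A^{1/2}\sum_{v\ge1}v^{-1-\delta/2}\le A^{1/2}\Big(1+\frac2\delta\Big),\qquad B_n\le A\sum_{v\ge n}v^{-1-\delta}\le A\Big(1+\frac1\delta\Big)n^{-\delta}.$$

Now (10) follows from (3) and (9).

The hypothesis holds for some $A$ whenever $n^\delta\zeta_n$ is bounded. Condition 1 gives this with $\delta=1$. Since $n^\delta\zeta_n=(n^\delta/a_n)(a_n\zeta_n)$, Condition 2 gives it with $\delta=1/2$, and Condition 3 gives it with its own $\delta$. □

**Example 1** Let $p_k=O(k^{-\lambda})$ with $\lambda>1$. Using $p(1-p)^v\le1/v$ for the first $J=\lceil v^{1/\lambda}\rceil$ letters,

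$$\zeta_v\le J/v+\sum_{k>J}p_k=O\big(v^{-(1-1/\lambda)}\big).$$

By Theorem 2, the mean squared error is $O(n^{-2(\lambda-1)/\lambda})$ if $\lambda<2$, and $O(1/n)$ if $\lambda\ge2$. The latter case includes all exponentially decaying tails.

The exponential decay of the bias on a finite alphabet is also immediate.

**Corollary 2** *If the alphabet is finite and $p_0$ is the smallest positive probability, then $B_n\le(1-p_0)^n/(np_0)$.*

*Proof.* In (9), use $\zeta_v/v\le(1-p_0)^v/n$ and sum the geometric series. □

## 3 Remarks

Since $L(m)=0$, (7) gives $L(r)=\sum_{j=r+1}^m1/j$. Substitution in (4) recovers the harmonic form of Schürmann (2015). The series form of $L$ was kept in Section 2 because (5) applies to it directly.

The hypothesis of Theorem 2 is necessary for the stated rates. Because $\zeta_v$ is nonincreasing, $B_n\ge\sum_{v=n}^{2n-1}\zeta_v/v\ge\zeta_{2n}/2$. Thus, for $H<\infty$ and $0<\delta\le1/2$, the mean squared error is $O(n^{-2\delta})$ if and only if $\zeta_n=O(n^{-\delta})$.

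Finally, (8) also yields the leading constant in the variance. Mesner (2025) obtained this constant for power-law tails, with a remainder estimate that is not reproduced here. Asymptotic normality under other sufficient conditions is proved there and in X. Zhang (2013).

**Proposition 1** *Suppose that $\sum_{v\ge1}\zeta_v^{1/2}/v<\infty$, as holds under the hypothesis of Theorem 2. Then $\sigma^2=Var(\ln p_{X_1})$ is finite, $n\,Var(\hat H_z)\to\sigma^2$, and $\sqrt n\,[\hat H_z-E(\hat H_z)]$ converges in distribution to $N(0,\sigma^2)$.*

*Proof.* Put $\ell_i=-\ln p_{X_i}=\sum_{v\ge1}(1-p_{X_i})^v/v$, and let $\bar\ell$ be the mean of $\ell_1,\dots,\ell_n$. Since $\|(1-p_{X_i})^v\|\le\zeta_v^{1/2}$, $\sigma^2$ is finite.

Apply Lemma 2 to $F=n(\hat H_z-\bar\ell)$, with $S-1-\sum_{i<n}\ell_i$ in place of $S$. By (8), the difference between these two variables is $1_{[N=0]}+L(N)-\ell_n$. Setting $q_v=0$ for $v>m$,

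$$\sqrt{n\,Var(\hat H_z-\bar\ell)}\le\zeta_m^{1/2}+\sum_{v\ge1}\frac1v\big\|q_v(N)-(1-p_{X_n})^v\big\|.$$

Given $X_n$, the variable $N$ is binomial, so $E(N/m-p_{X_n})^2\le1/m$. For each fixed $v$, the product formula for $q_v$ and bounded convergence then show that the $v$th norm tends to zero. That norm is at most $2\zeta_v^{1/2}$, and $\zeta_m\to0$, so the right side tends to zero by dominated convergence.

Hence $\sqrt n\,[\hat H_z-E(\hat H_z)]$ differs from $\sqrt n(\bar\ell-H)$ by a term tending to zero in mean square. The variable $\sqrt n(\bar\ell-H)$ has variance $\sigma^2$ and obeys the central limit theorem. □
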